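# Freezing and nonlinear diffusion in the quasi-Monte Carlo simulation of random walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi-Monte Carlo method of El Haddad, Lécot, L'Ecuyer and Nassif advances $N$ sorted copies of a Markov chain with consecutive blocks of one low-discrepancy sequence. We ask how many steps $J$ it can take. Consider a Gaussian random walk in $\mathbb R^s$, a balanced sort, and any $(t,2s)$-sequence allowed by the method that approaches the boundary at most polynomially fast. For $N^{1/s}\le J\le N^{2/s}$, we prove that the worst discrepancy over initial laws and accurate initial samples is $\sqrt J/N^{1/s}$, up to logarithmic factors. For $s=1$ this order is attained by the walk started from a point. For the $\pm1$ walk started from a point and driven by the two-dimensional Sobol' sequence, the method converges if and only if $J=o(N^2)$. On the time scale $N^2$ it converges to the solution of a degenerate nonlinear diffusion equation. After $12N^2$ steps its copies are frozen in an explicit configuration, asymptotically uniform on an interval of length $4N/3$.

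*Keywords:* Markov chain, discrepancy, quasi-Monte Carlo method, random walk, nonlinear diffusion.

## 1. Introduction

A diffusion is usually simulated as a Markov chain with many small steps. When the transitions are sampled exactly, the accuracy of Monte Carlo (MC) simulation does not depend on the number of steps. We show that the situation is different for quasi-Monte Carlo (QMC) simulation, where refining the time step can make the diffusion disappear.

We use the terminology of [11]. Let $\mathcal I:=[0,1)$ and let $\lambda_s$ be the Lebesgue measure. The *discrepancy* $D(U)$ of a finite set $U\subset\mathcal I^s$ is the supremum, over intervals $Q$, of the absolute difference between $\lambda_s(Q)$ and the proportion of $U$ in $Q$. An *elementary interval* in base $b$ is a product of intervals $[ab^{-d},(a+1)b^{-d})$. A *$(t,m,s)$-net* has $b^m$ points, with $b^t$ of them in each elementary interval of measure $b^{t-m}$. Its discrepancy is $\mathcal O(m^{s-1}b^{-m})$. In a *$(t,s)$-sequence*, the points with indices in $[ib^m,(i+1)b^m)$ form such a net for all $i\ge0$ and $m>t$.

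For $\mathbf z\in\mathbb R^s$, let $\chi_{\mathbf z}$ be the indicator function of $\{\mathbf x:\forall i\ x_i<z_i\}$. If a point set $X$ has empirical measure $\widehat P$, its *star $P$-discrepancy* is
$$D^\star(X;P):=\sup_{\mathbf z}|\widehat P(\chi_{\mathbf z})-P(\chi_{\mathbf z})|.$$

Quasi-random walks with reordered particles were analyzed by Morokoff and Caflisch [10]. El Haddad, Lécot, L'Ecuyer and Nassif [4] treated multi-dimensional chains with independent monotone coordinate updates. For $N$ copies and $J$ steps in dimension $s$, their bound is at best of order $JN^{-1/(s+1)}$.

For the variants that randomize each step independently, rates at a fixed horizon are proved in [9], [7] and, recently, [3]. Gerber [6] obtained a bound uniform in time for a one-dimensional filtering model that forgets its initial law exponentially fast, which a random walk does not do. Cooper and Spencer [2] obtained bounded pointwise errors for a deterministic walk whose inputs are attached to sites. In [4] the inputs are attached to ranks. We know of no earlier lower bound in terms of $J$ for this method, and of no description of what it computes when $J$ is large.

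In the present work we address both points. Section 3 gives upper and lower bounds for Gaussian walks, which match up to logarithms in the range stated there. With a balanced sort, they extend the proved range of convergence from about $N^{1/(s+1)}$ steps to about $N^{2/s}$ steps, and show that this exponent is optimal in the worst case over initial data. Section 4 treats the one-dimensional $\pm1$ walk with the Sobol' sequence. There we find the exact threshold, the final state, and the equation that replaces the heat equation.

## 2. The method

We consider the random walk $X_{j+1}=X_j+\Gamma(U_{j+1})$ in $\mathbb R^s$, where the $U_j$ are independent and uniform over $\mathcal I^s$. The law of $X_j$ is $P_j$. The algorithm of [4] approximates it by the empirical measure $\widehat P_j$ of a set $X^j$ of $N$ states.

### 2.1. Relabeling and transition

Let $n_i:=b^{d_i}$, $N:=n_1\cdots n_s=b^m$ and $n:=\min_i n_i$. The states are split into $n_1$ equal groups by increasing first coordinate. Each group is split into $n_2$ equal subgroups by increasing second coordinate, and so on. Each state $\mathbf x^j_{\mathbf a}$ thus receives a *label* $\mathbf a=(a_1,\dots,a_s)$, with $0\le a_i<n_i$. The sort is *balanced* if $n=N^{1/s}$.

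Let $\mathbf y_0,\mathbf y_1,\dots$ be a $(t,2s)$-sequence in base $b$. Put $Y^j:=\{\mathbf y_\ell:jN\le\ell<(j+1)N\}$ and $\mathcal I_{\mathbf a}:=\prod_i[a_i/n_i,(a_i+1)/n_i)$. The method requires that each $\mathcal I_{\mathbf a}\times\mathcal I^s$ contain exactly one point of each $Y^j$, and we assume this throughout. Denote the last $s$ coordinates of that point by $\mathbf u^j_{\mathbf a}$. Then $X^{j+1}$ consists of the points
$$\mathbf x^j_{\mathbf a}+\xi^j_{\mathbf a},\qquad \xi^j_{\mathbf a}:=\Gamma(\mathbf u^j_{\mathbf a}),$$
which are relabeled before the next step.

### 2.2. The inputs of a fixed label

The analysis in [4] uses the uniformity of each block $Y^j$. Our lower bounds come from a second kind of uniformity, in time.

**Lemma 1.** *For each label $\mathbf a$, the sequence $(\mathbf u^j_{\mathbf a})_{j\ge0}$ is a $(t,s)$-sequence in base $b$.*

*Proof.* Let $r>t$. The blocks $Y^j$ with $ib^r\le j<(i+1)b^r$ together form a $(t,m+r,2s)$-net. If $Q\subset\mathcal I^s$ is elementary with measure $b^{t-r}$, then $\mathcal I_{\mathbf a}\times Q$ is elementary with measure $b^{t-m-r}$. It therefore contains $b^t$ points of this net. ∎

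For a centered walk, the steps of a copy thus nearly cancel for as long as it keeps its label.

## 3. Convergence for Gaussian walks

Let $\Phi$ be the standard normal distribution function, let $\Lambda$ be an invertible matrix, and take
$$\Gamma(\mathbf u):=\Lambda\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_s)\big)^{\mathsf T}.$$
Increasing changes of the individual coordinates affect neither the labels nor the discrepancy. This setting therefore includes the correlated assets of [4, Section 4.2].

We assume that, for some $\gamma\ge1$,
$$\min(y_{\ell,i},1-y_{\ell,i})\ge(\ell+2)^{-\gamma}\qquad(\ell\ge0,\ s<i\le2s).\tag{1}$$
By the Borel–Cantelli lemma, a scrambled sequence almost surely satisfies (1) for some $\gamma$.

In this section, $c$ and $C$ denote positive constants depending only on $s,b,t,\gamma,\Lambda$. We put $\mathcal L:=\log(3NJ)$ and $K:=\sqrt{2\gamma\mathcal L}$. Then $e^{-K^2/2}\le1/N$, and $|\Phi^{-1}(u^j_{\mathbf a,i})|\le K$ for $j<J$.

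**Lemma 2.** *For every $\mathbf z\in\mathbb R^s$ and every interval $Q\subset\mathcal I^s$,*
$$\Big|\frac1N\sum_{\mathbf a}\chi_{\mathbf z}(\mathbf x^j_{\mathbf a})\big(1_Q(\mathbf u^j_{\mathbf a})-\lambda_s(Q)\big)\Big|\le\delta:=\frac{C\mathcal L^{2s-1}}n .$$

*Proof.* Fix $i<s$ and $a_1,\dots,a_{i-1}$. For at most one $a_i$ does the group $(a_1,\dots,a_i)$ contain both a state with $x_i<z_i$ and a state with $x_i\ge z_i$. Discard all such groups. They contain a proportion at most $\sum_{i<s}1/n_i$ of the states.

In each remaining group $(a_1,\dots,a_{s-1})$, the states with $\chi_{\mathbf z}=1$ correspond to an initial segment of values of $a_s$. The union of the associated sets $\mathcal I_{\mathbf a}\times Q$ is an interval, so the group contributes at most $D(Y^j)\le C\mathcal L^{2s-1}/N$. There are at most $N/n_s$ such groups. ∎

**Proposition 1.** *Assume (1).*

*(i) For any $P_0$, any $X^0$ and $1\le J\le n^2$,*
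$$D^\star(X^J;P_J)\le D^\star(X^0;P_0)+C\mathcal L^{3s}\Big(\frac{\sqrt J}n+\big(nJ^{s/2}\big)^{-1/(s+1)}\Big).$$

*(ii) For every $J\ge1$ there are a uniform law $P_0$ on a box and a set $X^0$ with $D^\star(X^0;P_0)\le s/n$ such that*
$$D^\star(X^J;P_J)\ge c\min\Big(1,\frac{\sqrt J}{n\mathcal L^{3/2}}\Big).$$

*(iii) If $s=1$ and the walk and all its copies start at $0$, then for every $J\ge1$,*
$$\max_a|x^J_a|\le CN\mathcal L^{3/2}\qquad\text{and}\qquad D^\star(X^J;P_J)\ge c\min\Big(1,\frac{\sqrt J}{N\mathcal L^{2}}\Big).$$

For $J\ge n$, the last term in the parentheses of (i) is at most $\sqrt J/n$. The bounds therefore match up to logarithms for $n\le J\le n^2$. For bounded $J$, $s\ge2$ and independent coordinates, the bound of [4] remains better than (i).

*Proof.* (i) For $r>0$, let $g_r$ be the density of $\mathcal N(0,r\Lambda\Lambda^{\mathsf T})$, and put
$$v_r(\mathbf x)=v_r^{\mathbf z}(\mathbf x):=\int\chi_{\mathbf z-\mathbf y}(\mathbf x)g_r(\mathbf y)\,d\mathbf y .$$
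For nonempty $I\subset\{1,\dots,s\}$, let $\partial_I$ be the product of the derivatives along the columns of $\Lambda$ indexed by $I$. Then $\partial_Iv_r$ is a signed mixture of functions $\chi_{\mathbf z'}$, with total mass $\|\partial_Ig_r\|_1\le Cr^{-|I|/2}$.

For $\mathbf w\in\mathbb R^I\subset\mathbb R^s$, let $Q_{\mathbf w}$ be the interval of those $\mathbf u$ for which $w_i$ lies between $0$ and $\Phi^{-1}(u_i)$ for all $i\in I$. The fundamental theorem of calculus in each variable gives
$$v_r(\mathbf x+\Gamma(\mathbf u))=v_r(\mathbf x)+\sum_{I\neq\emptyset}\int_{\mathbb R^I}\partial_Iv_r(\mathbf x+\Lambda\mathbf w)\,1_{Q_{\mathbf w}}(\mathbf u)\prod_{i\in I}\operatorname{sgn}w_i\;d\mathbf w .$$
The integral of the left side over $\mathbf u$ is $v_{r+1}(\mathbf x)$. Subtract the integrated identity, and average over the pairs $(\mathbf x^j_{\mathbf a},\mathbf u^j_{\mathbf a})$.

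For $|\mathbf w|_\infty\le K$ we apply Lemma 2. For $|\mathbf w|_\infty>K$, no input lies in $Q_{\mathbf w}$, and the integral of $\lambda_s(Q_{\mathbf w})=\prod_{i\in I}\Phi(-|w_i|)$ over this region is at most $C/N$. Hence, for $j<J$,
$$|\widehat P_{j+1}(v_r)-\widehat P_j(v_{r+1})|\le CK^s\delta\,(r^{-1/2}+r^{-s/2}).$$
Let $0<\eta\le1$, and sum over $j$ with $r=\eta^2+J-j-1$. We have $P_J(v_{\eta^2})=P_0(v_{\eta^2+J})$, and $v_{\eta^2+J}$ is a probability mixture of functions $\chi_{\mathbf z'}$. Thus
$$|\widehat P_J(v_{\eta^2})-P_J(v_{\eta^2})|\le D^\star(X^0;P_0)+CK^s\delta\,(\eta^{-s}+\sqrt J).$$

To remove the smoothing, put $\mathbf k:=CK\eta(1,\dots,1)$ with $C$ large enough. Then
$$v_{\eta^2}^{\mathbf z-\mathbf k}-C/N\le\chi_{\mathbf z}\le v_{\eta^2}^{\mathbf z+\mathbf k}+C/N .$$
The marginal densities of $P_J$ are at most $C/\sqrt J$, so the $P_J$-integrals of the two smooth functions differ by at most $CK\eta/\sqrt J$. The choice $\eta=(\sqrt J/n)^{1/(s+1)}$ proves (i).

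(ii) An interval of integers in $[0,J)$ is a disjoint union of $\mathcal O(\mathcal L)$ intervals $[ib^r,(i+1)b^r)$. On each of them, the sum over $j$ of any coordinate of $\Phi^{-1}(\mathbf u^j_{\mathbf a})$ is at most $2Kb^t$ in absolute value. This is trivial for $r\le t$. For $r>t$ it follows from Lemma 1 and Koksma's inequality, applied to $\Phi^{-1}$ truncated at $\pm K$, which has mean $0$ and variation $2K$. Therefore
$$\Big|\sum_{j_1\le j<j_2}\xi^j_{\mathbf a}\Big|_\infty\le L:=C\mathcal L^{3/2}\qquad(0\le j_1\le j_2\le J).\tag{2}$$

Let $P_0$ be uniform on $\prod_i[0,3Ln_i)$. Divide this box into $N$ cubes of side $3L$ and take their centers as $X^0$, so that $D^\star(X^0;P_0)\le s/n$. By (2) and induction, up to time $J$ every copy stays inside its own cube and keeps its label. In particular no copy has a negative coordinate. On the other hand, if $n_i=n$, then $P_J(x_i<0)\ge c\min(1,\sqrt J/(Ln))$. This proves (ii).

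(iii) Fix $0<k<N$ and let $g^j:=x^j_k-x^j_{k-1}$. Put
$$M:=\max_{a<k}(x^j_a+\xi^j_a),\qquad M':=\min_{a\ge k}(x^j_a+\xi^j_a).$$
If $M\le M'$, then $g^{j+1}=M'-M\le g^j+\xi^j_k-\xi^j_{k-1}$. If $M>M'$, then $M'\le x^{j+1}_{k-1}\le x^{j+1}_k\le M$, and so
$$g^{j+1}\le M-M'\le\max_a\xi^j_a-\min_a\xi^j_a\le2L .$$
Go back to the last step of the second kind, or to time $0$, and use (2). This gives $g^J\le4L$. The mean of the states lies in $[-L,L]$ by (2), and the first assertion follows.

Let $\varepsilon:=D^\star(X^J;P_J)$. Since $P_J$ has no atoms, $\varepsilon\ge1/(2N)$. We may assume $\varepsilon\le1/8$. Define $z>z'\ge0$ by $\Phi(-z)=2\varepsilon$ and $\Phi(-z')=4\varepsilon$. The inequality $\Phi'(y)/\Phi(-y)\le1+y$ for $y\ge0$ gives $z-z'\ge c/\sqrt{\mathcal L}$.

Put $\sigma:=|\Lambda|\sqrt J$. There are states on both sides of $[\sigma z',\sigma z)$, and at most $4\varepsilon N$ states in it. Hence
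$$\sigma(z-z')\le4L(4\varepsilon N+1)\le24L\varepsilon N,$$
which is the second assertion. ∎

As an illustration, simulate one asset with rate $r$ and volatility $\sigma$ on $[0,T]$, using $J$ exact lognormal steps of equal length. By (iii), when $J\to\infty$ with $N$ fixed, every simulated terminal price tends to $S(0)e^{(r-\sigma^2/2)T}$. Scrambling the whole sequence once does not prevent this.

## 4. The binomial walk

We now take $s=1$, $b=2$, $N=2^m\ge2$, and $\Gamma(u)=1$ for $u<1/2$, $\Gamma(u)=-1$ otherwise. We use the two-dimensional Sobol' sequence in its natural order. Its generator matrices are the identity and the Pascal matrix modulo $2$. A *run* is a trajectory of the algorithm whose initial states are even integers.

Let $\theta_k:=(-1)^{\text{sum of the binary digits of }k}$ be the Thue–Morse sequence. The first row of the Pascal matrix consists of ones, so $\mathbf y_\ell$ produces the step $\theta_\ell$. If $\ell=jN+k$, the label selected by $\mathbf y_\ell$ is obtained by reversing the $m$ digits of $k$. Therefore
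$$\xi^j_a=\theta_a\theta_j .$$
Put $\Theta(k):=\sum_{a<k}\theta_a$. Then $\Theta(2k)=0$ and $\Theta(2k+1)=\theta_k$. Since $\theta$ never has three equal consecutive terms, $\Theta$ takes both values $\pm1$ on any six consecutive integers.

### 4.1. The frozen state

Let $\nu_a$ be the number of $k\in\{1,\dots,a\}$ with $\theta_k\ne\theta_{k-1}$. These are the integers whose $2$-adic valuation is even, so
$$\nu_a=\sum_{i\ge0}(-1)^i\lfloor a/2^i\rfloor=\tfrac23a+\mathcal O(\log(a+2)).$$
Define
$$\bar x^j_a:=2\nu_a+\theta_a\Theta(j).$$
The gap $\bar x^j_k-\bar x^j_{k-1}$ is $0$ if $\theta_k=\theta_{k-1}$, and $2+2\theta_k\Theta(j)\ge0$ otherwise. Thus $\bar x$ is a run in which no reordering is ever needed. Each of its gaps vanishes at least once in any six consecutive times.

**Proposition 2.** *Consider a run for which $x^0_a-2\nu_a$ is nonincreasing in $a$. For all $j\ge12N^2$ we have $x^j=\bar x^j+w$, where $w$ is the unique nondecreasing vector of even integers with*
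$$w_{N-1}-w_0\le2,\qquad\sum_aw_a=\sum_a(x^0_a-2\nu_a).$$
*In particular, if all copies start at $0$, then for all $j\ge12N^2$,*
$$x^j_a=\tfrac43a-\tfrac23N+\mathcal O(\log N).$$

*Proof.* The vector $w^j:=x^j-\bar x^j$ has even entries and satisfies
$$w^{j+1}=\operatorname{sort}(w^j+\bar x^{j+1})-\bar x^{j+1}.\tag{3}$$
This evolution preserves the componentwise order between vectors, preserves the sum of the entries, and fixes nondecreasing vectors. In particular, $\max w^j$ does not increase and $\min w^j$ does not decrease.

We first prove by induction that
$$w^j_{a'}-w^j_a\le2\qquad(a<a').\tag{4}$$
A *cluster* is a maximal set of labels with the same state at time $j$. Distinct clusters are at distance at least $2$, so the next sort can be performed within each cluster. If $a$ and $a'$ are in the same cluster, then $x^{j+1}_{a'}-x^{j+1}_a\le2$, which gives (4) at time $j+1$. Otherwise, $w^{j+1}_{a'}$ is at most the maximum of $w^j$ over the cluster of $a'$, and $w^{j+1}_a$ is at least the minimum over the cluster of $a$. The induction hypothesis then applies.

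Next consider any solution of (3), started at any time, with values in $\{h,h+2\}$. One step arranges its entries increasingly on each maximal interval where $\bar x^{j+1}$ is constant. Number the entries $h+2$ from the right. Let $q_i$ be the number of entries $h$ to the right of the $i$th one, and let $q_0:=0$.

Each $q_i$ is nonincreasing in time. If $q_i>q_{i-1}$, the $i$th entry has $h$ as its right neighbor, and it moves within six steps. Thus
$$q_i(j+6)\le\max\big(q_i(j)-1,\,q_{i-1}(j)\big).$$
By induction, $q_i\le(N+i-k)^+$ after $6k$ steps. The solution is therefore nondecreasing after $12N$ steps.

Now let $h_+$ and $h_-$ be the maximum and minimum of $w^j$, attained $n_+$ and $n_-$ times, and suppose that $h_+-h_-\ge4$. Compare $w$ with the two-valued solutions started from $\max(w^j,h_+-2)$ and $\min(w^j,h_-+2)$. After $12N$ steps, $h_+$ can occur only in the last $n_+$ places, and $h_-$ only in the first $n_-$ places. As $n_++n_-\le N$, (4) shows that they cannot both occur. The oscillation has thus decreased by at least $2$.

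The initial oscillation is at most $2(N-1)$, so it is at most $2$ after $12N(N-2)$ steps. After $12N$ further steps, $w^j$ is nondecreasing and remains fixed. ∎

### 4.2. The threshold

Let $F_j(x):=\#\{a:x^j_a<x\}$. The number of labels $a<k$ that receive the step $\pm1$ at time $j$ is
$$G^\pm_j(k):=\tfrac12\big(k\pm\theta_j\Theta(k)\big).$$
These functions are nondecreasing on $\mathbb N$ and do not depend on $N$. For all real $x$,
$$F_{j+1}(x)=G^+_j(F_j(x-1))+G^-_j(F_j(x+1)).\tag{5}$$
This is a transport-collapse scheme in the sense of Brenier [1], with a rapidly oscillating flux.

**Proposition 3.** *If the walk and all its copies start at $0$, then $D^\star(X^J;P_J)\le C\sqrt J/N$ for an absolute constant $C$. As $N\to\infty$, the discrepancy tends to $0$ if and only if $J/N^2\to0$.*

*Proof.* Put $\Pi f(x):=\frac12(f(x+1)+f(x-1))$ and $\nabla f(x):=\frac12(f(x+1)-f(x-1))$. Iterating (5) gives
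$$F_J(x)-NP_J(\chi_x)=-\sum_{j<J}\theta_j\,\Pi^{J-j-1}\nabla(\Theta\circ F_j)(x).\tag{6}$$
By unimodality of the binomial law, $\Pi^k\nabla$ has norm at most $C(k+1)^{-1/2}$ on bounded functions. This proves the upper bound.

The comparison principle for (3) confines all states to $[-2N,2N]$. If $J\ge\tau N^2$ with $\tau>0$, the central limit theorem gives $D^\star(X^J;P_J)\ge\Phi(-2/\sqrt\tau)-o(1)$. ∎

Suppose instead that the second coordinate of each block receives its own independent random digital shift. The signs $\theta_j$ in (6) are then replaced by independent fair signs, and the terms become martingale differences. The mean square error of $F_J(x)/N$ is at most $C\log(2J)/N^2$ for all $x$ and $J$. The barrier at $N^2$ thus comes from the dependence between blocks.

### 4.3. The limit equation

It remains to describe the passage from the Gaussian profile to the uniform one. Let $\beta:\mathbb R\to\mathbb R$ be nondecreasing, and let $\mu_0$ be a compactly supported probability measure. We write the equation $\partial_\tau\rho=\partial_x^2\beta(\rho)$ in terms of a function $h$ with $h_{xx}=\rho$:
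$$\beta(h_{xx}-)\le h_\tau\le\beta(h_{xx}+)\quad\text{a.e.},\qquad h(0,x)=\int(x-y)^+d\mu_0(y).\tag{7}$$
Here $\beta(\rho\pm)$ are the one-sided limits. A *solution* is required to be continuous on $[0,\infty)\times\mathbb R$, convex in $x$, and independent of $\tau$ for $x$ outside a bounded interval. It must also have $h_\tau,h_{xx}\in L^2_{\rm loc}((0,\infty)\times\mathbb R)$.

There is at most one solution. Indeed, the difference $f$ of two solutions satisfies
$$\frac12\frac{d}{d\tau}\|f_x\|_2^2=-\int f_\tau f_{xx}\,dx\le0,$$
and $\|f_x\|_2\to0$ as $\tau\to0$, by convexity and bounded convergence. The true random walk corresponds to $\beta(\rho)=\rho/2$.

**Proposition 4.** *There is a nondecreasing function $\beta$ with*
$$\beta(\rho)=0\ \ (\rho<\tfrac34),\qquad\beta(\rho)>0\ \ (\rho>\tfrac34),\qquad|\beta(\rho)-\tfrac\rho2|\le1\ \ (\rho\ge0),$$
*for which the following holds. Consider runs with $N=2^m\to\infty$ such that the points $x^0_a/N$ are uniformly bounded and their empirical measures converge weakly to $\mu_0$. Then (7) has a solution $h$. Whenever $J/N^2\to\tau\in[0,\infty)$, the empirical measure of the points $x^J_a/N$ converges weakly to $h_{xx}(\tau,\cdot)$.*

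We construct $\beta$ from the quadratic profiles that runs can follow over large regions. Describing a scaling limit through its quadratic profiles is an idea used by Pegden and Smart [12] for the Abelian sandpile. We also use the classical $L^1$ contraction argument for monotone schemes, compensated compactness and Minty's monotonicity argument; see [5] for the last two.

Put $H_j(x):=\int_{-\infty}^xF_j=\sum_a(x-x^j_a)^+$. From (5),
$$H_{j+1}(x)-H_j(x)=\int_x^{x+1}G^-_j(F_j)-\int_{x-1}^xG^+_j(F_j),\tag{8}$$
and hence
$$|H_{j+1}-\Pi H_j|\le1.\tag{9}$$
Extend $H_j(x)$ to a function $H(\sigma,x)$ of real time $\sigma$ by linear interpolation. It is convex in $x$, and $\partial_\sigma H\ge-1$ by (9).

For $r\in\mathbb Z$ and $z=(\sigma,x)$ with $\sigma\ge0$, the *cell of level $r$* at $z$ is $z+[0,4^r)\times[0,2^r)$. Let $V_r(z)=(\rho_r(z),\alpha_r(z))$ be the mean of $(\partial_x^2H,\partial_\sigma H)$ over this cell, where $\partial_x^2H$ is a nonnegative measure. The cell splits into $8^k$ cells of level $r-k$, with corners $z+\zeta$, and $V_r(z)$ is the average of the vectors $V_{r-k}(z+\zeta)$. For $v\in\mathbb R^2$, put
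$$\omega_r(z,v):=\sum_{k\ge1}2^{-k}\min\Big(1,\max_\zeta|V_{r-k}(z+\zeta)-v|\Big).$$

Let $\varepsilon_r(v)$ be the infimum of $\omega_r(z,v)$ over all $N$, all runs and all $z$. The functions $\varepsilon_r$ are $1$-Lipschitz with values in $[0,1]$. Fix an infinite set $\mathcal R\subset\mathbb N$ along which they converge locally uniformly, and let $\mathcal S$ be the zero set of the limit.

**Lemma 3.** *The set $\mathcal S$ contains $(\frac34,0)$. Every $(\rho,\alpha)\in\mathcal S$ satisfies $\rho\ge0$, $\alpha\ge0$ and $|\alpha-\rho/2|\le1$. If $(\rho,\alpha),(\tilde\rho,\tilde\alpha)\in\mathcal S$ and $\rho>\tilde\rho$, then $\alpha\ge\tilde\alpha$.*

*Proof.* *Step 1: quadratic profiles.* Let $(\rho,\alpha)\in\mathcal S$. For $r\in\mathcal R$, choose runs and cells with $\omega_r(z,(\rho,\alpha))\to0$, and write $R:=2^r$. On the unit square, put
$$f(\tau,x):=R^{-2}H\big(z+(R^2\tau,Rx)\big)-\tfrac12\rho x^2-\alpha\tau .$$
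The means of $f_{xx}$ and $f_\tau$ over each fixed subcell tend to $0$. Both are bounded below, so they tend weakly to $0$ as measures.

Consequently, for $\phi\in C_c^\infty(0,1)$, the oscillation in $\tau$ of $\int f\phi\,dx$ tends to $0$. If $\phi$ is the second derivative of a test function, its mean in $\tau$ tends to $0$ too. Fix a test function $\phi_0$ of integral $1$. Subtract from $f$ an affine function of $x$, chosen so that $f(\frac12,\cdot)$ is orthogonal to $\phi_0$ and $\phi_0'$. Every test function is a linear combination of $\phi_0$, $\phi_0'$ and a second derivative of a test function. Hence $f(\tau,\cdot)\to0$ as a distribution, uniformly in $\tau$.

Convex functions that converge as distributions to a $C^1$ function converge locally uniformly, together with their one-sided derivatives. Let $(j_1,x_1)$ be the center of the cell, with the time rounded to an integer, and let $k_1:=F_{j_1}(x_1)$. We obtain
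$$F_j(x)=k_1+\rho(x-x_1)+o(R),\qquad H_{j'}(x)-H_j(x)=\alpha(j'-j)+o(R^2),\tag{10}$$
uniformly for $|x-x_1|\le R/4$ and $|j-j_1|,|j'-j_1|\le R^2/4$.

*Step 2: elementary properties.* Clearly $\rho\ge0$, and passing to the limit in (9) gives $|\alpha-\rho/2|\le1$. Next,
$$H_j(x)=\max_k\sum_{a<k}(x-x^j_a).$$
Sorting cannot increase the sum of the first $k$ entries. The total of the steps given to the first $k$ labels between times $j$ and $j'$ is $\Theta(k)(\Theta(j')-\Theta(j))\in[-2,2]$. Thus $H_{j'}\ge H_j-2$ for $j'\ge j$, and $\alpha\ge0$.

For the run $\bar x$ with $N=2^r$, we have $|H_{j'}-H_j|\le2$ and $\bar x^j_a=\frac43a+\mathcal O(r)$. Its cell of level $r$ at the origin shows that $(\frac34,0)\in\mathcal S$.

*Step 3: repetition of the inputs.* Let $I\subset\mathbb N$ be an interval of length at most $\ell$, where $\ell\ge2$, and let $k_1\ge0$. We claim that some translate $I+k_0\subset[k_1,k_1+32\ell]$ carries the same values of $\theta$ and $\Theta$ as $I$.

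Choose $p$ with $\ell\le2^p<2\ell$. Then $I$ lies in some interval $[i2^p,(i+2)2^p)$. For $0\le a<2^p$,
$$\theta_{i2^p+a}=\theta_i\theta_a,\qquad\Theta(i2^p+a)=\theta_i\Theta(a).$$
It therefore suffices to reproduce the pair $(\theta_i,\theta_{i+1})$. All four pairs of signs occur in $\theta_0,\dots,\theta_7$, hence in every block $\theta_{8q},\dots,\theta_{8q+7}$. This proves the claim.

*Step 4: monotonicity.* Let $\rho>\tilde\rho$, and mark with a tilde the objects of Step 1 for $(\tilde\rho,\tilde\alpha)$. Put $\delta:=1/400$ and consider the window
$$0\le j-\tilde j_1\le\delta R^2,\qquad|x-\tilde x_1|\le\delta R .$$
For large $r$, the values of $\tilde F$ in this window lie in an interval $I$ of length at most $3\rho\delta R$. Apply Step 3 to move $I$ by $k_0$ into $[k_1,k_1+96\rho\delta R]$. Apply it again to move the time interval of the window by $j_0$ into $[j_1,j_1+32\delta R^2]$. Define
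$$x_2:=x_1+\frac{\tilde k_1+k_0-k_1}\rho,\qquad\widehat F_j(x):=\tilde F_{j-j_0}(x-x_2+\tilde x_1)+k_0 .$$

The translated window, centered in space at $x_2$, lies in the region where (10) holds. For its times $j$ and for $k\in I$,
$$G^\pm_j(k+k_0)=G^\pm_{j-j_0}(k)+k_0/2 .$$
Hence $\widehat F$ satisfies the same recurrence (5) as $F$ in this window, at distance at least $1$ from its spatial ends. Moreover,
$$f_j(x):=F_j(x)-\widehat F_j(x)=(\rho-\tilde\rho)(x-x_2)+o(R).\tag{11}$$

Put $p_j:=G^+_j(F_j)-G^+_j(\widehat F_j)$ and $q_j:=G^-_j(F_j)-G^-_j(\widehat F_j)$. Each is zero or has the sign of $f_j$, and
$$f_j=p_j+q_j,\qquad f_{j+1}(x)=p_j(x-1)+q_j(x+1).$$
Let $x_\pm:=x_2\pm\delta R/2$. By (11), $f_j$ is negative near $x_-$ and positive near $x_+$. Taking positive parts, we get
$$\int_{x_-}^{x_+}f_{j+1}^+-\int_{x_-}^{x_+}f_j^+\le\int_{x_+}^{x_++1}q_j-\int_{x_+-1}^{x_+}p_j .$$
By (8), the right side is the time increment of $H$ at $x_+$ minus the corresponding increment of $\tilde H$. Sum over the $\lfloor\delta R^2\rfloor$ steps of the window. The left side gives $o(R^2)$ by (11), and the right side gives $(\alpha-\tilde\alpha)\delta R^2+o(R^2)$ by (10). Thus $\alpha\ge\tilde\alpha$. ∎

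*Proof of Proposition 4.* Define
$$\beta(\rho):=\max\Big(0,\ \frac\rho2-1,\ \sup\{\alpha':(\rho',\alpha')\in\mathcal S,\ \rho'\le\rho\}\Big).$$
By Lemma 3, $\beta$ is nondecreasing, vanishes for $\rho<3/4$, and satisfies $|\beta(\rho)-\rho/2|\le1$ for $\rho\ge0$. Also,
$$\beta(\rho-)\le\alpha\le\beta(\rho+)\qquad\text{for all }(\rho,\alpha)\in\mathcal S.\tag{12}$$

*Step 1: compactness.* Put $h_N(\tau,x):=N^{-2}H(N^2\tau,Nx)$. These functions are convex and $1$-Lipschitz in $x$. Iterating (9) gives $|H_{j+k}-H_j|\le N\sqrt k+k$, so they are equicontinuous. By comparison with $\bar x$, the states remain $\mathcal O(N)$ at all times. Their sum is constant, so $h_N$ is independent of $\tau$ outside a fixed bounded interval.

Let $h$ be a locally uniform limit along a subsequence. It has the initial value required in (7). By (9), the distribution $h_\tau-\frac12h_{xx}$ is a bounded function. Interior regularity for the heat equation [8] then gives, for $\tau>0$, that $h_\tau,h_{xx}\in L^p_{\rm loc}$ for all finite $p$ and that $h_x$ is continuous. By uniqueness, convergence of the whole sequence will follow once we prove the inequalities in (7).

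Fix $0\le\psi\in C_c^\infty((0,\infty)\times\mathbb R)$, and write
$$\langle f\rangle_N:=\iint\psi(\tau,x)f(N^2\tau,Nx)\,d\tau\,dx .$$
Fix also $\rho'\in\mathbb Q$, and put $W(\rho,\alpha):=(\rho-\rho')(\alpha-\beta(\rho'))$. By (12), $W\ge0$ on $\mathcal S$. Constants below may depend on $\psi$ and $\rho'$.

*Step 2: passage to the limit in $W$.* Fix $r\ge0$. Let $\bar h_N$ be the mean of $H$ over cells of level $r$, rescaled in the same way as $h_N$. Then $(\partial_x^2\bar h_N,\partial_\tau\bar h_N)$ is the rescaled field $V_r$, and $\bar h_N\to h$ locally uniformly.

Since $h_x$ is continuous, convexity gives $\partial_x\bar h_N\to h_x$ locally uniformly for $\tau>0$. Since $\partial_\tau\bar h_N\ge-1$, these time derivatives converge to $h_\tau$ locally weakly as measures. Both $g=\bar h_N$ and $g=h$ satisfy
$$\iint\psi\,g_\tau g_{xx}=-\iint\psi_x\,g_xg_\tau+\frac12\iint\psi_\tau\,g_x^2 .$$
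We can pass to the limit on the right. Hence, for every fixed $r$,
$$\lim_N\langle W(V_r)\rangle_N=\iint\psi\,W(h_{xx},h_\tau).\tag{13}$$

*Step 3: two integral bounds.* Put $\kappa_r:=(|\alpha_r-\rho_r/2|-1)^+$. For $j\le\sigma<j+1$, both $\partial_x^2H(\sigma,\cdot)$ and $2(\Pi H_j-H_j)\,dx$ are obtained by spreading the unit mass of each state over $[x^j_a-1,x^j_a+1]$. A state contributes equally to their integrals over an interval, unless it is within distance $1$ of an endpoint. With (9), this gives $\int\kappa_r\,dx\le2^{1-r}N$. Since also $\int\rho_r\,dx=N$, we have
$$\langle\kappa_r\rangle_N\le C2^{-r},\qquad\langle|V_r|\rangle_N\le C\qquad(r\ge0).\tag{14}$$

*Step 4: most large cells are nearly homogeneous.* Let $\Psi(v):=\sqrt{1+|v|^2}$. Along a further subsequence, $E_r:=\lim_N\langle\Psi(V_r)\rangle_N$ exists for each $r\ge0$. Translating the argument of $V_r$ by a fixed vector does not change this limit, because $\psi$ is Lipschitz and the rescaled fields are locally bounded in $L^1$. For $r\ge k$, the function
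$$T_{r,k}(z):=8^{-k}\sum_\zeta\Psi(V_{r-k}(z+\zeta))-\Psi(V_r(z))$$
is nonnegative by Jensen's inequality, and $\langle T_{r,k}\rangle_N\to E_{r-k}-E_r$. Thus $E_r$ is nonincreasing and bounded below, so $E_{r-k}-E_r\to0$ as $r\to\infty$ for each $k$.

Let $M,\eta>0$. By strict convexity, $T_{r,k}(z)\ge c(M,\eta,k)>0$ whenever $|V_r(z)|\le M$ and $\max_\zeta|V_{r-k}(z+\zeta)-V_r(z)|\ge\eta$. Apply this to finitely many $k$, and bound the remaining terms of $\omega_r$ by their weights. We obtain, for all $M,\eta>0$,
$$\lim_{r\to\infty}\limsup_N\Big\langle1\big\{|V_r(z)|\le M,\ \omega_r(z,V_r(z))\ge\eta\big\}\Big\rangle_N=0.\tag{15}$$

*Step 5: identification of the limit.* If $W(V_r)<0$, then $0\le\rho_r<\rho'$ or $-1\le\alpha_r<\beta(\rho')$. In either case,
$$|V_r|+|W(V_r)|\le C(1+\kappa_r).$$
By (14), the points with $\kappa_r>1$ therefore contribute at least $-C2^{-r}$ to $\langle W(V_r)\rangle_N$. At the other points with $W(V_r)<0$, both $|V_r|$ and $|W(V_r)|$ are bounded by a constant $M$.

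For $\eta'>0$, the compact set $\{v:|v|\le M,\ W(v)\le-\eta'\}$ is disjoint from $\mathcal S$. So there is $\eta>0$ such that $\varepsilon_r\ge\eta$ on this set for all large $r\in\mathcal R$. As $\omega_r(z,v)\ge\varepsilon_r(v)$, (15) shows that the points where $V_r$ lies in this set make a vanishing contribution.

Let $N\to\infty$, then $r\to\infty$ in $\mathcal R$, then $\eta'\to0$. From (13),
$$\iint\psi\,(h_{xx}-\rho')(h_\tau-\beta(\rho'))\ge0 .$$
Since $\psi$ is arbitrary, almost everywhere we have $(h_{xx}-\rho')(h_\tau-\beta(\rho'))\ge0$ for all rational $\rho'$. Letting $\rho'$ approach $h_{xx}$ from either side gives (7). Hence $h_N\to h$ along the whole sequence. Taking second derivatives in $x$ gives the convergence of the empirical measures.

*Step 6: positivity.* Suppose that $\beta(\rho)=0$ for some $\rho>3/4$. Start from $x^0_a:=2\lfloor3\nu_a/(4\rho)\rfloor$. Then $\mu_0$ is uniform with density $\rho$, and $h(0,\cdot)$ is a stationary solution of (7). By uniqueness, the limit measure equals $\mu_0$ at all times. But $x^0_a-2\nu_a$ is nonincreasing, so by Proposition 2 the limit measure is uniform with density $3/4$ for $\tau>12$. This is a contradiction. ∎

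## 5. Conclusion

When one $(t,2s)$-sequence supplies all the transitions, each label receives inputs that are evenly distributed in time. A copy of a centered walk then spreads diffusively only by changing its label. For Gaussian walks, under (1) and with a balanced sort, this limits the method to about $N^{2/s}$ steps in the worst case, and we have proved that it converges up to that order, within logarithmic factors. For the binomial walk with the Sobol' sequence, the limiting diffusion stops below the density of $3/4$ of a copy per unit length. In that example, shifting each block independently removes the barrier.

Three questions remain open. For $s\ge2$ our lower bound uses a grid of initial states, and a walk started from a point may tolerate more steps. We have not determined the exact values of $\beta$ above the critical density. We have also not proved a limit equation for Gaussian steps.
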